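\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,lined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\Gal}{Gal}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}

\title{Optimal denesting of real radicals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An algebraic number or function can have many expressions in real radicals, and the choice determines how many variables are introduced when an algebraic program is reformulated one radical at a time. We show how to compute an expression of least nesting depth, and an expression with the fewest radicals, with no restriction on the depth of the input or on the indices of the roots. Earlier optimal denesting methods allow complex roots of unity, prescribe the indices, or treat depth at most three. We prove that both optima are attained inside an explicit cyclotomic extension of the splitting field, which gives exponential-time algorithms. We then dispense with the splitting field: for each fixed $h$, we decide in polynomial time whether depth at most $h$ is possible and, if so, output an expression of least depth. For functions with arbitrary real constants allowed, we compute the value of the least depth in polynomial time, with no bound on the depth. Running times refer to the size of a dense defining polynomial in a fixed number of variables, and functions are compared locally, away from the discriminant. As an application, the real part of $\ell$ generic nested complex square roots has real depth exactly $\ell+1$ over the real constants, whereas the usual formula has depth $2\ell$.
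\end{abstract}

\section{Introduction}

Given a real algebraic number or algebraic function $f$, we study the two problems
\[
\min\ \operatorname{depth}(E) \qquad\text{and}\qquad \min\ \operatorname{count}(E),
\]
where $E$ ranges over the real radical expressions for $f$. A \emph{real radical expression} is built from rational constants and variables by the four arithmetic operations and real $r$-th roots, where the \emph{index} $r$ is any positive integer. It is stored as a straight-line program, so a repeated subexpression occurs only once. Its \emph{count} is the number of root extractions, and its \emph{depth} is the largest number of root extractions nested inside one another.

Our starting point is the work of Maaz and Strzebo\'nski \cite{MS} on optimization with radical expressions. The standard reformulation of such a problem as a polynomial program spends one variable on each radical. They instead spend one variable on each expression, and tie it to the original variables by a \emph{defining polynomial}, meaning a nonzero $p$ with $p(f(x),x)=0$. They note that the two reformulations are hard to compare for lack of a measure of how complicated an algebraic function is. The least count and the least depth are natural candidates. To use them, we have to run their construction backwards, from the defining polynomial to the best expression. For depth, this is the classical problem of \emph{denesting}, in the form in which every intermediate quantity must be real.

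\subsection{Related Literature}

Denesting goes back to identities of Ramanujan. Borodin, Fagin, Hopcroft and Tompa \cite{BFHT} gave algorithms for classes of nested square roots, and showed that only square and fourth roots help to denest $\sqrt{a+b\sqrt r}$. Zippel \cite{Zippel} gave a criterion for higher indices. The first general algorithm is due to Landau \cite{Landau}. It is optimal when the base field contains all roots of unity, and otherwise comes within one of the optimum after adjoining a root of unity. It constructs the splitting field and takes exponential time. Horng and Huang \cite{HH} also minimize depth with roots of unity allowed. Bl\"omer \cite{Blomer00} finds optimal or nearly optimal denestings with a prescribed index, in time polynomial in the size of the splitting field.

Complex roots of unity change the problem. The roots of $z^3-3z+1$ are real and have complex radical expressions, but they have no real ones. For real radicals of unrestricted index, Bl\"omer \cite{Blomer92} treats inputs of depth two in time polynomial in the size of the minimal polynomial. Osipov and Kytmanov \cite{OK} treat inputs of depth three over $\Q$. Dokmeci \cite{Dokmeci} proves structure theorems for real denestings and proposes a procedure that avoids Galois theory. The Wolfram function \texttt{RadicalDenest} \cite{RD} is heuristic. We know of no earlier algorithm that is proved to find the least real depth for inputs of arbitrary depth, or the least count.

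On the structural side, we use the theory of radical extensions of Kneser \cite{Kneser} and of Greither and Harrison \cite{GH}. Isaacs and Moulton \cite{IM} characterize the real fields that are themselves towers of radical extensions. They also show that such a tower meets a \emph{real} Galois extension in a tower of quadratic extensions. Theorem \ref{thm:descent} below is a counterpart for Galois extensions that are not real. From Landau and Miller \cite{LM}, who decide solvability by complex radicals in polynomial time, we take the idea of working with a bounded number of roots at a time, and the use of the P\'alfy--Wolf bound.

\subsection{Outline of the Idea}

A small example shows the first difficulty.

\begin{example}\label{ex:fourth}
The expression $\alpha=\sqrt{4+3\sqrt2}$ has depth two and count two. Square roots cannot lower its depth, because $\alpha$ has a nonreal conjugate. However, $\alpha=t+t^3$ with $t=2^{1/4}$, so the least depth and the least count are both one. The best expression uses an index that is absent from the input.
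\end{example}

Infinitely many indices and radicands are available at each level, and a radical that looks useless may pay off several levels later. We therefore need to do two things:
\begin{enumerate}
\item Confine all useful radicals to one finite extension.
\item Search that extension without constructing it, since its degree can be exponential even at depth two.
\end{enumerate}
For the first step, we show that a commutator with complex conjugation detects the index of a real radical, and then apply Hilbert's Theorem 90. For the second, we describe a field only by the orbits of its Galois group on short tuples of roots. When all real radicals of a given index are adjoined, the new orbits on $k$-tuples follow from the old orbits on $3k$-tuples by linear algebra, and so do expressions for the sums over these orbits.

\subsubsection{Our Contributions}

Let $f$ be a real branch of a polynomial of degree $D$ in $z$, near a rational point where the $D$ roots are distinct. The number $n\ge0$ of variables is fixed, and $S$ is the size of the dense input. All of our algorithms are deterministic.
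\begin{enumerate}
\item An expression of least depth and an expression of least count can be computed, when expressions exist, in exponential time (Theorems \ref{thm:descent} and \ref{thm:general}).
\item In time $S^{O(3^h)}$ we decide whether the least depth is at most $h$ and, if so, output an optimal expression (Theorem \ref{thm:main}).
\item If $n\ge1$ and all real constants are allowed, the least depth is given by a simple series of subgroups of the monodromy group. Its value is computable in time $S^{O(1)}$ (Theorem \ref{thm:mono}).
\item If $f$ has a real radical expression, it has one whose indices have product at most $D^{13/2}$ (Theorem \ref{thm:bounds}). This is a converse to the bound in \cite{MS} of the degree by the product of the indices.
\end{enumerate}
Section \ref{sec:ext} passes from local depth to depth on a dense open subset of a domain. It also treats Landau's setting of complex radicals, where for algebraic numbers we reduce the running time from exponential to quasi-polynomial.

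\section{Confining the Radicals to a Finite Extension}

We first work with numbers over an arbitrary field $K\subset\R$. We write $\overline K\subset\C$ for its algebraic closure, $c$ for complex conjugation, $\mu_M$ for the group of $M$-th roots of unity, and $\zeta_M=e^{2\pi i/M}$.

\begin{definition}
Let $F\subset\R$ be a field. A \emph{radical} over $F$ is a nonzero real $\gamma$ with $\gamma^r\in F$ for some $r\geq1$. The least such $r$ is its \emph{order}. A \emph{radical group} over $F$ is a multiplicative group of radicals over $F$ that contains $F^\times$. A \emph{radical tower} of height $h$ is a chain $K=F_0\subset\dots\subset F_h$ with $F_j=F_{j-1}(\Delta_j)$, where $\Delta_j$ is a radical group over $F_{j-1}$.
\end{definition}

The least depth of an expression for $\alpha$ with constants in $K$ is the least height of a tower containing $\alpha$. The least count is the least height of such a tower in which every $\Delta_j/F_{j-1}^\times$ is cyclic. We call these the depth and the count of $\alpha$ over $K$.

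The next lemma is classical \cite{Kneser,GH}, and we include its short proof.

\begin{lemma}\label{lem:kneser}
Let $\Delta$ be a radical group over $F\subset\R$.
\begin{enumerate}
\item A radical $\gamma$ of order $r$ has minimal polynomial $z^r-\gamma^r$ over $F$.
\item Radicals in distinct cosets of $F^\times$ are linearly independent over $F$.
\item Every field $E$ with $F\subset E\subset F(\Delta)$ equals $F(\Delta\cap E)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $d\le r$ be the degree of $\gamma$. Its conjugates have modulus $|\gamma|$ and their product is real, so $\pm\gamma^d\in F$. Hence $d=r$.

(2) By (1), a radical outside $F$ has trace zero. Divide a linear relation by any one of its radicals and take the trace. This shows that the coefficient of that radical vanishes.

(3) Write a nonzero $\beta\in E$ as a sum of elements of $\Delta$ in distinct cosets of $F^\times$, and group the terms by cosets of $E^\times$. By (2) over $E$, each group outside $E^\times$ sums to zero. By (2) over $F$, there is then no such group.
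\end{proof}

We can now show that any tower may be cut down to a fixed finite extension at no cost.

\begin{theorem}\label{thm:descent}
Let $N/K$ be a finite Galois extension, let $e$ be the exponent of the commutator subgroup of $\Gal(N/K)$, and let $M$ be a multiple of $2e$. Put $L=N(\zeta_M)$. For every radical tower over $K$,
\[
F_j\cap L=(F_{j-1}\cap L)(\Delta_j\cap L),
\]
and $(\Delta_j\cap L)/(F_{j-1}\cap L)^\times$ is a subgroup of $\Delta_j/F_{j-1}^\times$ of exponent dividing $M$.

Consequently, if $\alpha\in N$ has a real radical expression, then its depth and its count are each attained by a tower inside $L$ whose radicals have orders dividing $M$.
\end{theorem}

\begin{proof}
Write $F=F_{j-1}$ and $\Delta=\Delta_j$. Take $\gamma\in\Delta\cap FL$, of order $r$ over $F$. By Lemma \ref{lem:kneser}(1), some $\sigma\in\Gal(\overline K/F)$ sends $\gamma$ to $\zeta_r\gamma$. The automorphism $\sigma c\sigma^{-1}$ fixes $\zeta_r\gamma$ and inverts every root of unity, so it sends $\gamma$ to $\zeta_r^2\gamma$. Thus the commutator $\kappa=\sigma c\sigma^{-1}c$ fixes $F$ and all roots of unity, and
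\[
\kappa\gamma=\zeta_r^2\gamma .
\]
Now $\kappa^e$ is trivial on $N$, hence on $FL$. It follows that $\zeta_r^{2e}=1$, so $r$ divides $M$.

The cocycle $\tau\mapsto\tau\gamma/\gamma$ on $\Gal(FL/F)\cong\Gal(L/(F\cap L))$ therefore takes values in $\mu_M\subset L$. By Hilbert's Theorem 90, it equals $\tau\mapsto\tau\gamma'/\gamma'$ for some $\gamma'\in L^\times$. Then $\gamma'/\gamma\in F^\times$, and so $\gamma'\in\Delta\cap L$.

Let $B=(F\cap L)(\Delta\cap L)$. Lemma \ref{lem:kneser}(3) and the preceding paragraph give
\[
F(\Delta)\cap FL=F(\Delta\cap FL)=FB.
\]
The isomorphism of Galois groups above gives $FB\cap L=B$. Hence $F(\Delta)\cap L=B$. Finally, the map $\Delta\cap L\to\Delta/F^\times$ has kernel $(F\cap L)^\times$. In particular, a cyclic step of the tower remains cyclic.
\end{proof}

\begin{example}
The factor $2$ is necessary: in Example \ref{ex:fourth} the Galois group is dihedral of order $8$, so $e=2$, and a fourth root is needed. Enlarging $N$ is also necessary. The real root of $z^3+3z-2$ is $t-1/t$ with $t=(1+\sqrt2)^{1/3}$. Its splitting field is obtained by adjoining $\sqrt{-6}$ to the cubic field. It contains neither $\zeta_3$ nor a real quadratic field, so it contains no irrational radical over $\Q$.
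\end{example}

For an efficient algorithm, $M$ has to be small. We use the theorem of P\'alfy \cite{Palfy} and Wolf \cite{Wolf} that a solvable primitive permutation group of degree $d$ has order at most $d^{13/4}$.

\begin{theorem}\label{thm:bounds}
Suppose that $\alpha$ has degree $D$ over $K$ and has a real radical expression. Then the Galois group of its minimal polynomial has exponent at most $D^{13/4}$. Moreover, $\alpha$ has a real radical expression whose indices have product at most $D^{13/2}$. In particular, its count is at most $\frac{13}{2}\log_2D$.
\end{theorem}

\begin{proof}
Take a maximal chain of fields $K=E_0\subsetneq\dots\subsetneq E_s=K(\alpha)$. Let $G_j$ be the Galois group of the normal closure of $E_j/E_{j-1}$. It is solvable and primitive of degree $[E_j:E_{j-1}]$, so $\prod|G_j|\le D^{13/4}$. The Galois group of $\alpha$ embeds in the iterated wreath product of the $G_j$, whose exponent divides $\prod|G_j|$.

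Apply Theorem \ref{thm:descent} over $E_{j-1}$ with $M=2|G_j|$. Since $\zeta_M$ has degree at most $|G_j|$, the field $E_j$ lies in a radical tower over $E_{j-1}$ of degree at most $|G_j|^2$. The compositum of these towers is a radical tower over $K$ of degree at most $D^{13/2}$. Adjoin its radicals one at a time, using the order of each as its index and omitting those of order one. By Lemma \ref{lem:kneser}(1), the product of the indices is the degree of the tower.
\end{proof}

\subsection{From Numbers to Functions}\label{sec:input}

Fix $n\ge0$ and let $x=(x_1,\dots,x_n)$. Our input consists of a dense polynomial $p\in\Z[x][z]$ of degree $D$ in $z$, a point $a\in\Q^n$ at which $p$ has $D$ distinct roots, and an isolating interval for one real root. Its bit size is $S$. If a radical expression is given instead, Algorithm 1 of \cite{MS} supplies a defining polynomial, which may be exponentially larger than the expression.

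Polynomials over $\Q$ in a fixed number of variables can be factored in polynomial time \cite{LLL,Kaltofen}. After factoring $p$ and scaling $z$ by the leading coefficient, we may assume that $p$ is irreducible and monic in $z$. We discard the trivial case $D=1$.

Let $U\subset\R^n$ be a simply connected open neighborhood of $a$ on which the roots stay distinct. The roots are analytic functions on $U$, and $f$ denotes the chosen real one. An expression \emph{represents} $f$ if it equals $f$ on a nonempty open subset of $U$.

Put $K=\Q(x)$, and call $\xi\in U$ \emph{generic} if its coordinates are algebraically independent. A nonzero analytic germ at $\xi$ that is algebraic over $K$ satisfies an equation with nonzero constant term, so it does not vanish at $\xi$. This has two consequences. First, an expression that equals $f$ at $\xi$ equals $f$ near $\xi$. Second, evaluation at $\xi$ embeds in $\C$ the field generated by $K$, the roots of $p$ and the roots of unity. This embedding respects $c$ and takes $K$ into $\R$.

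By Theorem \ref{thm:descent}, applied to the splitting field of $p$, the depth and count of $f(\xi)$ are determined by $f$, the extension $L/K$ and the involution $c$. Thus they do not depend on $\xi$. Since generic points are dense, they are the least depth and least count of an expression representing $f$. From now on we fix a generic $\xi$ and identify functions with their values there.

\begin{theorem}\label{thm:general}
For fixed $n$, one can decide in time $2^{S^{O(1)}}$ whether a real radical expression represents $f$ and, if so, compute one of least depth and one of least count.
\end{theorem}

\begin{proof}
Take $M=2\cdot D!$. Then $[L:K]\le D!^2$, so we can construct $L$, its Galois group $G$ and the element $c$ within the time bound by factoring a resolvent. Real subfields of $L$ correspond to subgroups $H$ containing $c$. By Hilbert's Theorem 90, adjoining one radical from $L$ of order dividing $M$ amounts to replacing $H$ by $\theta^{-1}(1)$, where $\theta\colon H\to\mu_M$ is any cocycle with $\theta(c)=1$.

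Every subgroup is generated by at most $\log_2|G|$ elements, so all subgroups and all these cocycles can be listed in time $2^{D^{O(1)}}$. The count is the length of a shortest sequence of replacements leading from $G$ to a subgroup that fixes $f$. For the depth, repeatedly replace $H$ by the intersection of all the groups $\theta^{-1}(1)$. Both answers are optimal by Theorem \ref{thm:descent}.

The radicals solve the linear equations $\sigma\gamma=\theta(\sigma)\gamma$. Linear algebra over $K$ then writes each radicand, and $f$, in terms of earlier radicals. The signs of the radicals are read off at a rational point near $a$ that avoids the zeros and poles of the nonzero functions involved.
\end{proof}

\section{Denesting Without the Splitting Field}

Fix an even integer $M$ and write $\zeta=\zeta_M$. For a real algebraic extension $F$ of $K$, put
\[
\Delta_F=\{\gamma\in\R^\times:\gamma^M\in F\},\qquad F^+=F(\Delta_F).
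\]
Let $K_0=K$ and $K_{j+1}=K_j^+$. These fields have infinite degree over $K$ for $j\ge1$, and we will store only a small amount of information about each.

Let $X$ be the set of pairs consisting of a primitive $M$-th root of unity and a root of $p$. Galois groups act on $X^k$ coordinatewise. A \emph{monomial} on $X^k$ is a product of powers of the $2k$ coordinates, where exponents of roots of unity are taken modulo $M$ and exponents of roots of $p$ are less than $D$. There are $(MD)^k$ monomials. By interpolation on a grid, they span the space of all complex functions on $X^k$, and the same holds when the roots are evaluated at $a$.

Call an expression \emph{regular} if all its radicands are positive at $a$ and all its denominators are nonzero at $a$.

\begin{definition}
A \emph{$k$-table} for $F$ consists of the partition of $X^k$ into orbits of $\Gal(\overline K/F)$ and, for every orbit $O$ and monomial $m$, a regular expression that agrees near $a$ with
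\[
s(O,m)=\sum_{y\in O}m(y)\in F.
\]
These expressions share one straight-line program, whose depth is the \emph{depth} of the table.
\end{definition}

\begin{lemma}\label{lem:base}
A $k$-table of depth zero for $K$ can be computed in time $(SM)^{O(k)}$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the $k$-th tensor power over $K$ of $K[w,z]/(\Phi_M(w),p)$, where $\Phi_M$ is the cyclotomic polynomial. Its points are the elements of $X^k$. Choose a linear form $\lambda$ in the $2k$ coordinates that separates these points at $x=a$. Coefficients $1,b,b^2,\dots$ work for some positive integer $b\le 2k|X^k|^2$.

Factor the characteristic polynomial of $\lambda$ on $\mathcal A$ over $K$. Its irreducible factors correspond to the orbits. We assign each $y$ to its factor by approximating $\lambda(y)$ at $a$, to within the root separation bound. These approximations also give the action of $c$. Since $\mathcal A=K[\lambda]$, the Chinese remainder theorem gives the idempotent $\varepsilon_O$ of each orbit. Then $s(O,m)$ is the trace of $\varepsilon_Om$. It is integral over $\Z[x]$, hence a polynomial. For fixed $n$, all these steps are polynomial in $S$ and $(MD)^k$.
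\end{proof}

Next we see how an orbit splits when $F$ is replaced by $F^+$. Put $H=\Gal(\overline K/F)$ and $H^+=\Gal(\overline K/F^+)$. Fix $y_0\in X^k$ and let $Y=Hy_0$. Note that $cy_0\in Y$, since $F$ is real. Let $T$ be the group, under pointwise multiplication, of the functions $t\colon Y\to\mu_M$ with
\begin{equation}\label{eq:T}
t(y_0)=t(cy_0)=1,\qquad
\frac{t(\sigma y)}{t(\sigma y')}=\sigma\!\left(\frac{t(y)}{t(y')}\right)
\quad(\sigma\in H,\ y,y'\in Y).
\end{equation}
For $t\in T$ and a monomial $m$, define a twisted Lagrange resolvent by
\[
R(t,m)=\sum_{y\in Y}t(y)^{-1}m(y).
\]

\begin{lemma}\label{lem:orbit}
Every nonzero $R(t,m)$ lies in $\Delta_F$. We have $|T|\le|Y|$, and
\begin{equation}\label{eq:orbit}
H^+y_0=\{y\in Y: t(y)=1\text{ for all }t\in T\},\qquad
s(H^+y_0,m)=\frac1{|T|}\sum_{t\in T}R(t,m).
\end{equation}
\end{lemma}

\begin{proof}
Put $\theta_t(\sigma)=t(\sigma y_0)$. Taking $y'=y_0$ in \eqref{eq:T} gives
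\begin{equation}\label{eq:equiv}
t(\sigma y)=\theta_t(\sigma)\,\sigma(t(y)),\qquad\text{hence}\qquad
\sigma R(t,m)=\theta_t(\sigma)R(t,m).
\end{equation}
Thus $R(t,m)^M\in F$, and $R(t,m)$ is real because $\theta_t(c)=1$. Also $R(t,m)\in F(y_0)$, because $\theta_t$ is trivial on the stabilizer of $y_0$.

Since monomials span all functions, each $t$ has a nonzero resolvent. Distinct $t$ have distinct $\theta_t$, so their nonzero resolvents lie in distinct cosets of $F^\times$. Lemma \ref{lem:kneser}(2) now gives $|T|\le[F(y_0):F]=|Y|$. As $H^+$ fixes all resolvents, \eqref{eq:equiv} also shows that every $t$ equals $1$ on $H^+y_0$.

For the reverse inclusion, let $E=F^+\cap F(y_0)$. We claim that
\begin{equation}\label{eq:disjoint}
[F^+(y_0):F^+]=[F(y_0):E].
\end{equation}
Here we use that $\zeta\in F(y_0)$. By Kummer theory, every field between $F(\zeta)$ and $F^+(\zeta)$ is generated over $F(\zeta)$ by elements of $\Delta_F$. Hence $F^+(\zeta)\cap F(y_0)=E(\zeta)$. Since $F^+(\zeta)$ is Galois over $E(\zeta)$, we get
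\[
[F^+(y_0):F^+(\zeta)]=[F(y_0):E(\zeta)].
\]
Similarly, $E(\zeta)/E$ is Galois and $E(\zeta)\cap F^+=E$, so $[F^+(\zeta):F^+]=[E(\zeta):E]$. Multiplying the two equalities proves \eqref{eq:disjoint}. Therefore $y_0$ has the same orbit under $\Gal(\overline K/E)$ as under its subgroup $H^+$.

By Lemma \ref{lem:kneser}(3), $E$ is generated over $F$ by the elements $\gamma\in\Delta_F\cap F(y_0)$. Each of them defines an element of $T$ by $t(\sigma y_0)=\sigma\gamma/\gamma$. So if every $t\in T$ equals $1$ at $\sigma y_0$, then $\sigma$ fixes $E$, and $\sigma y_0\in H^+y_0$. This proves the first formula in \eqref{eq:orbit}. The second follows by orthogonality, because $t\mapsto t(y)$ is a character of $T$.
\end{proof}

Formula \eqref{eq:orbit} writes the new orbit sums as sums of radicals over $F$. We still need their radicands, and expanding $R(t,m)^M$ directly would require $Mk$-tuples. We avoid this by imitating the classical factorization of a power of a Gauss sum into Jacobi sums.

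\begin{lemma}\label{lem:step}
From a $3k$-table of depth at most $j$ for $F$, one can compute a $k$-table of depth at most $j+1$ for $F^+$. The time, and the number of instructions added to the program, are $(SM)^{O(k)}$.
\end{lemma}

\begin{proof}
We carry out the following four steps for each $y_0\in X^k$. Write $\eta(y)=\zeta^{\nu(y)}$ for the first root-of-unity coordinate of $y$, so that $\nu(y)$ is a unit modulo $M$.

\emph{Step 1: the new orbit.} Write $t=\zeta^\tau$ with $\tau\colon Y\to\Z/M\Z$. Then $t(y)/t(y')=\eta(y)^{b(y,y')}$, where
\[
b(y,y')=\nu(y)^{-1}\bigl(\tau(y)-\tau(y')\bigr).
\]
Since $\sigma\eta(y)=\eta(\sigma y)$, the conditions \eqref{eq:T} say that $\tau(y_0)=\tau(cy_0)=0$ and that $b$ is constant on each $H$-orbit in $Y^2$. These orbits are known from the table. We solve this linear system modulo $M$ by Smith normal form and list its at most $|Y|$ solutions. Lemma \ref{lem:orbit} then gives $H^+y_0$.

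\emph{Step 2: nonvanishing resolvents.} For each $t\in T$ we choose a resolvent $\rho_t=R(t,m_t)$ with $\rho_t(a)\ne0$, taking $\rho_1=R(1,1)=|Y|$. This needs no exact zero test. The matrix of values of the monomials on $X^k$, evaluated at $a$, has a square submatrix of size $|X^k|$ that is a Kronecker product of invertible Vandermonde matrices. By root separation, its inverse has norm at most $2^{k(SM)^{O(1)}}$. Applying this to the vector $t^{-1}$, extended by zero outside $Y$, gives
\[
\max_m|R(t,m)(a)|\ge2^{-k(SM)^{O(1)}}.
\]
So numerical evaluation to polynomially many digits finds $m_t$ and the sign of $\rho_t(a)$.

\emph{Step 3: triple products.} Suppose that $t_1t_2t_3=1$, and put $w(y_1,y_2,y_3)=\prod_i t_i(y_i)^{-1}$. Since $\theta_{t_1}\theta_{t_2}\theta_{t_3}=1$, equation \eqref{eq:equiv} shows that $w$ commutes with the action of $H$. Hence on each orbit $O\subset Y^3$ we have $w=\eta(y_1)^{b_O}$, with an exponent $b_O$ that can be read off at one point. Therefore
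\[
\prod_{i=1}^3R(t_i,m_i)=\sum_{O\subset Y^3}s\bigl(O,\ \eta(y_1)^{b_O}m_1(y_1)m_2(y_2)m_3(y_3)\bigr).
\]
Every term on the right is an entry of the given table.

\emph{Step 4: the radicals.} For resolvents $u=R(t,m)$ and $v=R(t',m')$, put
\[
J(u,v)=\frac{uv}{\rho_{tt'}}
=|Y|\,\frac{u\,v\,\rho_{(tt')^{-1}}}{\rho_1\,\rho_{tt'}\,\rho_{(tt')^{-1}}}.
\]
By Steps 2 and 3, this has a regular expression of depth at most $j$. Since $t^M=1$, a telescoping product gives
\[
\rho_t^M=\prod_{l=0}^{M-1}J(\rho_t,\rho_{t^l}),
\qquad\text{and also}\qquad
R(t,m)=\frac{J(R(t,m),\rho_1)}{|Y|}\,\rho_t .
\]
The product is positive at $a$ because $M$ is even. Its positive $M$-th root, with the sign from Step 2, equals $\rho_t$ near $a$. So every $R(t,m)$ has a regular expression of depth at most $j+1$, and by \eqref{eq:orbit} so does $s(H^+y_0,m)$.

Each step handles $(MD)^{O(k)}$ objects, which gives the stated bounds.
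\end{proof}

Iterating the lemma gives Algorithm \ref{algo:denest}.

\begin{algorithm}
\caption{Find a Real Radical Expression of Least Depth}\label{algo:denest}
\KwIn{The data $p$, $a$, $f$ of Section \ref{sec:input}, and an integer $h\ge0$.}
\KwOut{An expression of least depth for $f$, or ``none of depth at most $h$''.}
\BlankLine
\ForEach{even $M$ with $2\le M\le 2D^{13/4}$}{
  Compute a $3^h$-table for $K_0$ by Lemma \ref{lem:base}\;
  \For{$j=0$ \KwTo $h$}{
    $O\gets$ the orbit of $((\zeta,f),\dots,(\zeta,f))$ in the current table\;
    \If{the first $p$-root coordinate $z_1$ is constant on $O$}{
      Record $j$ and the expression $s(O,z_1)/|O|$\;
    }
    \If{$j<h$}{Compute a $3^{h-j-1}$-table for $K_{j+1}$ by Lemma \ref{lem:step}\;}
  }
}
\Return{a recorded expression with least $j$, or ``none of depth at most $h$''}
\end{algorithm}

\begin{theorem}\label{thm:main}
For fixed $n$, Algorithm \ref{algo:denest} decides in time $S^{O(3^h)}$ whether $f$ is represented by a real radical expression of depth at most $h$. If it is, the output is a regular expression that equals $f$ near $a$, and its depth is least among all real radical expressions representing $f$, with arbitrary indices.
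\end{theorem}

\begin{proof}
The coordinate $z_1$ is constant on $O$ exactly when $\Gal(\overline K/K_j)$ fixes $f$, that is, when $f\in K_j$. In that case the recorded expression is regular, equals $f$ near $a$, and has depth at most $j$. This holds for every $M$.

Conversely, suppose that $f$ has depth $j\le h$. Let $e$ be as in Theorem \ref{thm:descent} for the splitting field of $p$. By Theorem \ref{thm:bounds}, the algorithm tries $M=2e$. For that $M$, Theorem \ref{thm:descent} gives $f\in K_j$, so $j$ is recorded. The running time follows from Lemmas \ref{lem:base} and \ref{lem:step}, since $D\le S$.
\end{proof}

\begin{remark}
Running a single even $M$ minimizes the depth among expressions whose indices divide $M$. The case $M=2$ gives optimal denesting by real square roots, the setting of \cite{BFHT}, in polynomial time for each fixed depth.
\end{remark}

\section{Denesting with Real Constants}

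In an optimization problem, a constant such as $\sqrt2$ need not be charged as a radical. So let $n\ge1$ and allow arbitrary real constants. We take $K=\Bbbk(x)$, where $\Bbbk\subset\R$ is a countable real closed field containing the constants under consideration, and we choose $\xi$ generic over $\Bbbk$.

Let $N/K$ be a finite Galois extension containing $f$ and $i$, and put $\Gamma=\Gal(N/K(i))$. If $N$ is the splitting field of $p$ over $K(i)$, then $\Gamma$ is the monodromy group of $p$, acting on its roots at $a$, and does not depend on $\Bbbk$. Write $\bar g=cgc$, and define
\[
\Gamma_0=\Gamma,\qquad \Gamma_{j+1}=\langle\, g\bar g: g\in\Gamma_j\,\rangle .
\]
This series plays the role for real radicals that the derived series plays for complex ones.

\begin{theorem}\label{thm:mono}
The function $f$ is represented by a real radical expression of depth at most $j$ with real constants if and only if $\Gamma_j$ fixes $f$. For fixed $n$, one can decide whether such a $j$ exists, and compute the least one, in time $S^{O(1)}$.
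\end{theorem}

\begin{proof}
Since $g\bar g=(gc)^2$, induction shows that $\Gamma_{j+1}$ is a subgroup of $\Gamma_j$ normalized by $\Gamma_j$ and by $c$. On $\Gamma_j/\Gamma_{j+1}$, the automorphism $g\mapsto\bar g$ is inversion. This quotient is therefore abelian.

Consider the tower $(F_j)$ that adjoins all radicals at every step. All roots of unity lie in $\Bbbk(i)\subset N$. By Theorem \ref{thm:descent}, $F_{j+1}\cap N$ is thus generated over $F=F_j\cap N$ by the radicals over $F$ that lie in $N$. We show by induction that $\Gal(N/F)=\Gamma_j\langle c\rangle$, which is clear for $j=0$.

A radical $\gamma\in N$ over $F$ defines a character $\chi(g)=g\gamma/\gamma$ of $\Gamma_j$. As $\gamma$ is real, $\chi(\bar g)=\chi(g)^{-1}$, so $\Gamma_{j+1}$ fixes $\gamma$. Conversely, let $\chi$ be a character of $\Gamma_j/\Gamma_{j+1}$. Choose $\gamma_0\in N^\times$ with $g\gamma_0=\chi(g)\gamma_0$ for all $g\in\Gamma_j$. Then $g(c\gamma_0)=c(\bar g\gamma_0)=\chi(g)\,c\gamma_0$. Hence the real or the imaginary part of $\gamma_0$ is a nonzero real eigenvector for $\chi$, and so a radical over $F$. These characters have common kernel $\Gamma_{j+1}$. This completes the induction and proves the criterion.

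To compute $\Gamma$, let $\delta$ be the square-free part of the discriminant of $p$. Restrict $p$ to a rational line through $a$ that meets $\{\delta=0\}$ in $\deg\delta$ distinct complex points. The bad directions lie on a hypersurface of polynomial degree, so a grid search finds such a line. By Zariski's theorem \cite{Zariski}, loops in the complexified line generate the fundamental group of $\C^n\setminus\{\delta=0\}$.

Isolate the branch points on this line and separate them by a rectangular grid. This gives polynomially many generating loops, polygonal with rational vertices of polynomial size. Over a segment, the roots of $p$ trace $D$ disjoint arcs in $\R\times\C$. Matching their endpoints is a connectivity problem for a semialgebraic set in $\R^3$, which takes polynomial time \cite{BPR}. We obtain generators of $\Gamma$ as permutations.

Finally, $\Gamma_{j+1}$ is the normal closure in $\Gamma_j$ of the elements $g\bar g$ and $[g,g']$, where $g,g'$ run over generators of $\Gamma_j$. Indeed, $g\mapsto g\bar g$ is a homomorphism modulo commutators. Normal closures in permutation groups, with generating sets of size $O(D^2)$, are computable in polynomial time \cite{FHL}. The series stabilizes within $\log_2D!$ steps.
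\end{proof}

\subsection{Example: Nested Complex Square Roots}

Let $w_1,\dots,w_\ell$ be complex variables, regarded as $2\ell$ real variables, and near a generic point put
\[
z_1=\sqrt{w_1},\qquad z_{j}=\sqrt{w_j+z_{j-1}},\qquad f=\operatorname{Re}z_\ell .
\]
The formula $\operatorname{Re}\sqrt w=\pm\sqrt{(|w|+\operatorname{Re}w)/2}$ and its analogue for the imaginary part cost two real levels per complex root. They give an expression of depth $2\ell$. We show that \emph{with real constants allowed, the depth of $f$ is exactly $\ell+1$}.

The conjugates of $z_\ell$ are the leaves of a binary tree of height $\ell$. The radicands at level $j$ are distinct monic linear polynomials in $w_j$, so they are independent modulo squares. Hence the Galois group is the full automorphism group $W$ of the tree. Since the $w_j$ and $\bar w_j$ are algebraically independent, the conjugates of $z_\ell$ and $\bar z_\ell$ generate a field with $\Gamma=W\times W$, and $c$ exchanges the factors. Thus $\Gamma_{j+1}$ is generated by the pairs $(gg',g'g)$ with $(g,g')\in\Gamma_j$.

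For the upper bound, let $W_j$ be the pointwise stabilizer of level $j$. We claim that for $1\le j\le\ell+1$,
\[
\Gamma_j\subset\{(g,g')\in W_{j-1}\times W_{j-1}:\ g\equiv g'\bmod[W_{j-1},W_{j-1}]\}.
\]
This is clear for $j=1$. Suppose that $j\le\ell$ and that $(g,g')$ lies in the group on the right. Since $W_{j-1}/W_j$ is an elementary abelian $2$-group, both $gg'$ and $g'g$ lie in $W_j$. The group $W_{j-1}/[W_j,W_j]$ is a direct power of $A\wr C_2$ for an elementary abelian $2$-group $A$. The commutator subgroup of $A\wr C_2$ is the diagonal copy of $A$, which is central. So $g$ and $g'$ commute modulo $[W_j,W_j]$, and the claim follows. As $W_\ell=1$, we get $\Gamma_{\ell+1}=1$.

For the lower bound, let $g\in W$ act on the leaves as a single cycle. Starting from $(g,1)\in\Gamma_0$, we obtain $(g^{2^{j-1}},g^{2^{j-1}})\in\Gamma_j$ for $j\ge1$. For $j=\ell$, this element exchanges each leaf with its sibling, so it sends $f$ to $-f$. Hence $\Gamma_\ell$ does not fix $f$.

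The saving can be seen by hand when $\ell=2$. With $P=2|w_2|^2+2|w_1|$ and $Q=2|w_2^2-w_1|$, we have
\[
2\,|w_2+\sqrt{w_1}|=\sqrt{P+Q}\pm\sqrt{P-Q}.
\]
This modulus has depth at most two, so $f$ has an expression of depth three.

\section{Two Extensions}\label{sec:ext}

\subsection{Denesting on a Whole Domain}

The reformulation in \cite{MS} works on a dense open subset of the domain. At that level, the local depths determine the global one. Constants are again rational.

\begin{theorem}
Let $f$ be a real radical expression defined on a nonempty open set $V\subset\R^n$ that is semialgebraic over $\Q$. Let $V'\subset V$ be the set where the leading coefficient and the discriminant of a square-free defining polynomial are nonzero. The local depth of $f$ is constant on each connected component of $V'$. If its maximum $h$ is positive, then $h$ is the least depth of an expression that equals $f$ on a dense open subset of $V$.
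\end{theorem}

\begin{proof}
Local constancy and the lower bound follow from Section \ref{sec:input}. For the upper bound, cover a dense subset of $V'$ by finitely many open cells of a cylindrical decomposition. On each cell, fix a tower of least height inside $L$. Write each radicand, and $f$, as a polynomial in earlier radicals with coefficients in $\Q(x)$. Each radical $\gamma$ is a real meromorphic function on the cell, and $\gamma=\pm(u^2)^{1/(2M)}$ pointwise, where $u=\gamma^M$.

Taking all cells and all choices of signs gives finitely many expressions $g_1,\dots,g_s$ of depth at most $h$, each defined off a hypersurface. At every point of a dense open subset of $V$, one of them equals $f$. Let $\chi_j$ be the indicator of the set where $g_j$ is the first to do so. This set is semialgebraic over $\Q$. Off a hypersurface, $\chi_j$ is therefore a polynomial in functions $q/\sqrt{q^2}$ with $q\in\Q[x]$, and these have depth one. The expression $\sum_j\chi_jg_j$ has the required properties.
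\end{proof}

\subsection{Allowing Complex Radicals}

Finally, consider algebraic numbers in the setting of \cite{Landau} in which complex roots are allowed and the base field is $\Q(\mu_\infty)$, generated by all roots of unity. A constant from this field is specified by its minimal polynomial over $\Q$ and an approximation. The relevant subgroups are now normal, and this lets us avoid long tuples altogether.

\begin{theorem}\label{thm:complex}
Let $\alpha$ be an algebraic number of degree $D$, specified by its minimal polynomial and an approximation, of total size $S$. In time $D^{O(\log^2D)}S^{O(1)}$, one can decide whether its Galois group is solvable and, if so, compute the derived length and a complex radical expression for $\alpha$ over $\Q(\mu_\infty)$ of least depth.
\end{theorem}

\begin{proof}
Let $A_0\supset A_1\supset\cdots$ be the closed derived series of $\Gal(\overline\Q/\Q)$. By the Kronecker--Weber theorem and Kummer theory, $A_{j+1}$ fixes exactly the numbers of complex depth at most $j$. The derived length is the least $j$ such that $A_j$ fixes $\alpha$. If it is finite, it is $O(\log D)$, by the wreath product embedding in the proof of Theorem \ref{thm:bounds}.

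We test recursively whether $A_j$ fixes a field $E=\Q(\beta)$ of degree at most $D$. The case $j=0$ is trivial. Otherwise put $A=A_{j-1}$. Since $A$ is normal, the $A$-orbit of a generator of a number field $B$ is its set of conjugates over the fixed subfield $B^A$. Testing all subfields of $E$ at level $j-1$ gives $E^A$, and hence the orbit $O=A\beta$. Let $b=|O|$.

For $\beta'\in O$, the field $B=\Q(\beta,\beta')$ has degree at most $Db$, and $[B:B^A]\ge b$. Thus \emph{$B^A$ again has degree at most $D$}. We find it by testing the subfields of $B$ of degree at most $D$, and so obtain the $A$-orbit of $(\beta,\beta')$. Now $A_j$ fixes $\beta$ if and only if $A$ acts on $O$ through an abelian group. This holds if and only if the $b$ orbits just found are the graphs of pairwise commuting permutations of $O$. Indeed, a transitive abelian permutation group is regular and is its own centralizer.

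A field of degree at most $D^2$ has $D^{O(\log D)}$ subfields, because each corresponding subgroup is generated by a point stabilizer and at most $2\log_2D$ of its cosets. They can be listed by repeatedly computing maximal proper subfields, a polynomial-time operation \cite{LM}, \cite[\S2.9]{Lenstra}. To control sizes, use algebraic integers as generators. A subfield of $\Q(\omega)$ is generated by the value, at some integer of size $D^{O(1)}$, of the minimal polynomial of $\omega$ over that subfield. So bit sizes grow by a factor $D^{O(1)}$ per level. With $O(\log D)$ levels, the time bound follows.

To build the expression, suppose that $A_j$ fixes $\beta$ with $j\ge2$, and let $\Pi$ be the abelian group of permutations of $O$ found above. For each character $\chi$ of $\Pi$, put $r_\chi=\sum_{\pi\in\Pi}\chi(\pi)\pi(\beta)$. Then
\[
\beta=\frac1b\sum_\chi r_\chi .
\]
The algebraic integer $r_\chi^b$ is fixed by $A_{j-1}$ and depends only on the pair $(O,\chi)$. Its conjugates are among the at most $D$ numbers obtained in this way from all $A$-orbits of conjugates of $\beta$. We compute these numerically, recover the minimal polynomial of $r_\chi^b$, and recurse until $j=1$. The result has depth at most $j-1$ and size $D^{O(\log D)}S^{O(1)}$.
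\end{proof}

\section{Discussion and Conclusion}

We have shown that the least depth and the least count of a real radical expression are computable, for numbers and locally for functions, and that the depth problem takes polynomial time at every fixed depth. For algebraic programs, this gives an intrinsic form of the comparison raised in \cite{MS}. Locally, the count is the smallest number of radical variables that the standard reformulation can use after any rewriting of the function. It is at most $\frac{13}{2}\log_2D$, and the least possible product of indices lies between $D$ and $D^{13/2}$, where $D$ is the degree of the minimal polynomial.

There are several limitations. Our running times are measured against the defining polynomial, the exponents are large, and we have not implemented the algorithms. An expression of least depth may be much longer than the original, and need not have the least count. For the count we have only an exponential algorithm, and only a local statement. At unbounded depth, Theorem \ref{thm:mono} gives the optimal value in polynomial time but not an expression. The main question we leave open is whether real denesting over $\Q$ at unbounded depth can be done in polynomial time, or even in the quasi-polynomial time that Theorem \ref{thm:complex} achieves for complex radicals.

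\end{document}
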